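# Capacity of the covariance perceptron with designed input patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance perceptron with $m$ inputs and $n$ outputs assigns one binary label to each pair of outputs. For random input covariances and zero margin, replica symmetric theory predicts that it stores $8m/(n-1)$ patterns, or four labels per synapse. Here we determine, to within 15%, how far the capacity can be raised by choosing the patterns before the labels are known. For $m\ge Cn$, with $C$ an absolute constant, there is a set of at least $8.2m/(n-1)$ covariance matrices on which *every* labelling can be stored. For fixed $n$ and large $m$, this load is reached with a positive margin independent of $m$ and with training in quadratic time. Conversely, no set of $9.35m/(n-1)$ or more patterns admits more than an exponentially small fraction of the labellings. The construction couples two chains of linear forms through a random permutation. We analyse it by the second moment of a signed count of solutions, which Parseval's identity bounds by a mean-field model with nonnegative weights.

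## 1. Introduction

The capacity of the classical perceptron cannot be improved by designing its inputs. Cover [1] showed that all sets of $p$ points in general position in $\mathbb R^m$ admit the same number of separable labellings, and that no set admits more. A typical labelling can be stored up to $p\approx2m$, and all labellings only up to $p=m$.

The covariance perceptron classifies the covariances of a time series by an operation that is bilinear in the weights. Dahmen, Gilson and Helias [2] extended Gardner's calculation [3] to this model. For random patterns at zero margin they predict four labels per synapse, twice the classical value. Their best numerical solver reaches about three, and they leave open whether the difference is due to the solver or to replica symmetry breaking. This raises two basic questions. Can four labels per synapse be stored with *any* input covariances? How much more could the best input code achieve?

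Earlier rigorous work fixes the order of magnitude. A single readout is a rank-one matrix classifier. For its VC dimension, Khavari and Rabusseau [4] give the lower bound $2(m-1)$, about one label per weight, and an upper bound of order $m$ from Warren's theorem [5]. Applying Cover's theorem to the two weight vectors on separate groups of patterns gives two random labels per weight. A larger value, about 4.06, has been predicted non-rigorously for the related parity machine with two hidden units [6]. We know of no earlier proof that a bilinear classifier reaches four.

We show that the optimal number of labels per synapse lies between **4.1 and 4.675** whenever $m/n$ exceeds an absolute constant (Theorems 1 and 3). The prediction of [2] can therefore be exceeded, even for the worst labelling, but by less than 17%. In particular, the VC dimension of rank-one classifiers of $m\times m$ matrices lies between $8.2m$ and $9.35m$ for large $m$. For fixed $n$, the lower bound also holds with a constant margin and fast training (Theorem 2).

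The lower bound is the main contribution, and it borrows several ideas. Linear forms with widely separated coefficients are familiar from Lawrence oriented matroids [7]. Joining two chains by a random permutation is the principle of turbo codes [8]. Signed counts of the type of an Euler characteristic have been used to study clusters of solutions in [9, 10]. The upper bound rests on a known count of critical points of quadratic programs [11], and a sum of the same form bounds Betti numbers in [12].

## 2. Model

A *pattern* is a positive semidefinite $m\times m$ matrix with unit diagonal. The weight matrix $W\in\mathbb R^{n\times m}$, $n\ge2$, has rows $w_1,\dots,w_n$ of unit length. Given patterns $P^1,\dots,P^p$, a labelling $\zeta^r_{ij}\in\{\pm1\}$ is *storable with margin* $\kappa\ge0$ if some $W$ satisfies

$$
\zeta^r_{ij}\,(WP^rW^{\mathrm T})_{ij}>\kappa\qquad\text{for all }r\le p,\ i<j\le n .
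$$

If no margin is named, it is zero. The number of labels per synapse is $p\binom n2/(mn)=p(n-1)/(2m)$.

**Scenario 1: Random patterns.** In [2], the off-diagonal entries equal $\pm c$ with probability $f/2$ each and vanish otherwise. With $\bar\kappa=\kappa/\sqrt{fc^2}$, the predicted capacity is

$$
\mathcal P(\kappa)=\frac{4m}{n-1}\left(\int_{-\bar\kappa}^\infty (t+\bar\kappa)^2\,\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\right)^{-1},\qquad \mathcal P(0)=\frac{8m}{n-1}. \tag{1}
$$

**Scenario 2: Designed patterns.** We keep the network and the task, but choose the patterns. They are fixed once, and only $W$ may depend on the labels.

We first work with unrestricted bilinear forms $B_r(u,v)$. A family of forms *realizes* a sign vector $\zeta$ if $\zeta_rB_r(u,v)>0$ for all $r$ at some point $(u,v)$, called a *witness*. Section 4 converts such families into covariance matrices.

## 3. Theory for a single bilinear readout

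Throughout this section,

$$
\rho=\frac{33}{271},\qquad z_0=\frac3{14},\qquad \Lambda=(1+2z_0-z_0^2)\,z_0^{-2\rho}.
$$

We let $p\to\infty$ through multiples of 271 and set $d=\rho p$. The aim is to find $p$ forms on $\mathbb R^{d+1}\times\mathbb R^{d+1}$ that realize $2^{p-o(p)}$ sign vectors. Note that $1/\rho=8.212\ldots$

### 3.1 Patterns

Let $\sigma_{rk}$ be independent uniform signs, and define a *chain* of linear forms

$$
\ell_r(u)=\sum_{k=0}^d\sigma_{rk}\,16^{rk}u_k,\qquad r=1,\dots,p .
$$

For a set $S=\{r_1<\dots<r_d\}\subset\{1,\dots,p\}$, write $a_r=1_S(r)$ and $k_r=a_1+\dots+a_r$, with $k_0=0$. Put

$$
s_0=1,\qquad s_k=-s_{k-1}\sigma_{r_k,k-1}\sigma_{r_k,k},\qquad X_r(S)=s_{k_r}\sigma_{r,k_r}. \tag{2}
$$

**Lemma 1.** *The chain realizes every sign vector that agrees with $X(S)$ outside $S$.*

*Proof.* For $\epsilon_1,\dots,\epsilon_d\in\{\pm1\}$, take $u_k=s_k4^{\sum_{i\le k}(\epsilon_i-2r_i)}$. In $\ell_r(u)$, the modulus of term $k$ divided by that of term $k-1$ is $4^{2(r-r_k)+\epsilon_k}$. The moduli thus first rise and then fall, by a factor of at least 4 at each step. Since $2\sum_{j\ge1}4^{-j}<1$, the largest term determines the sign.

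For $r\notin S$, the largest term has index $k_r$. For $r=r_k$, it has index $k$ or $k-1$ according to $\epsilon_k$. These two terms have opposite signs by (2). ∎

Take a second, independent chain, marked by primes, and an independent uniform permutation $\pi$ of $\{1,\dots,p\}$. Our forms are

$$
B_r(u,v)=\ell_r(u)\,\ell'_{\pi r}(v).
$$

### 3.2 Signed count and label average

For $\zeta\in\{\pm1\}^p$ define

$$
Z(\zeta)=\sum_{|S|=|S'|=d}\ \prod_{r=1}^p\Big[(-1)^{a_ra'_{\pi r}}+\zeta_rX_r(S)X'_{\pi r}(S')\Big]. \tag{3}
$$

If a term is nonzero, then $\zeta_r=X_r(S)X'_{\pi r}(S')$ for all $r\notin S$. By Lemma 1, $Z(\zeta)\ne0$ therefore implies that $\zeta$ is realized. The minus signs are introduced to cancel contributions of neighbouring solutions, which would otherwise inflate the second moment.

Write $X_A=\prod_{r\in A}X_r$ and expand $Z(\zeta)=\sum_AZ_A\prod_{r\in A}\zeta_r$, where

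$$
Z_A=\sum_{S,S'}X_A(S)\,X'_{\pi A}(S')\prod_{r\notin A}(-1)^{a_ra'_{\pi r}} .
$$

The Cauchy–Schwarz inequality for uniform $\zeta$ gives

$$
\text{fraction of sign vectors realized}\ \ge\ \frac{Z_\emptyset^2}{\sum_AZ_A^2}. \tag{4}
$$

The numerator is deterministic:

$$
Z_\emptyset=\binom pd\,[y^d]\,(1+y)^{p-d}(1-y)^d .
$$

We extract the coefficient by Cauchy's formula on the circle $y=z_0e^{i\theta}$. The function $(1+y)^{1-\rho}(1-y)^\rho y^{-\rho}$ is stationary at $z_0$, because

$$
\rho=\frac{z_0(1-z_0)}{1+2z_0-z_0^2}. \tag{5}
$$

The derivative of its log-modulus with respect to $\cos\theta$ is at least

$$
z_0\left[\frac{1-\rho}{(1+z_0)^2}-\frac{\rho}{(1-z_0)^2}\right]>0 .
$$

So $\theta=0$ is the unique maximum of the modulus and is nondegenerate. By Laplace's method the coefficient has order $p^{-1/2}(1+z_0)^{p-d}(1-z_0)^dz_0^{-d}$. Stirling's formula and (5) then give

$$
Z_\emptyset=e^{o(p)}\Lambda^p. \tag{6}
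$$

### 3.3 Average over the signs

Fix $A$ and $\pi$. For $0\le r\le p$, let *bond* $r$ lie between positions $r$ and $r+1$. Call it *cut* if $|A\cap\{r+1,\dots,p\}|$ is odd, and *open* otherwise. A position lies in $A$ exactly when one of its two bonds is cut and the other is open. The cut bonds divide the positions into intervals, which we call *cells*. The same definitions apply to the second chain, with $\pi A$ in place of $A$.

By (2), $X_r=\sigma_{r,k_r}\prod_{i\le r}(-1)^{a_i}\sigma_{i,k_{i-1}}\sigma_{i,k_i}$. Multiplying over $r\in A$, with the convention $\sigma_{0,0}=1$, yields

$$
X_A(S)=\prod_{\text{cut bonds }r}(-1)^{a_{r+1}}\,\sigma_{r,k_r}\,\sigma_{r+1,k_r}. \tag{7}
$$

Two sets of size $d$ give the same monomial in $\sigma$, up to sign, if and only if their values $k_r$ agree on all cut bonds. Indeed, if $r$ is the last cut bond at which they differ, the monomials differ in row $r+1$ of $\sigma$. Equivalently, the two sets must have the same number of elements in each cell.

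Distinct monomials are orthonormal. Hence $\mathbb E_{\sigma,\sigma'}Z_A^2$ is a sum of squares, with one square for each choice of occupation numbers of the cells.

Assign a variable to each cell. Let $x_r$ be the variable of the first-chain cell containing $r$, and $y_r$ that of the second-chain cell containing $\pi r$. Up to sign, the quantities being squared are coefficients of distinct monomials of total degree $2d$ in

$$
G_A=\prod_{r\notin A}(1+x_r+y_r-x_ry_r)\ \prod_{r\in A}(1\pm x_r)(1\pm y_r).
$$

In the second product, the minus sign applies when the adjacent cut is on the left. We have dropped the signs in (7) that belong to positions outside $A$. Such positions are cells on their own, so these signs are fixed by the occupation numbers.

For any $0<z\le\frac12$, Parseval's identity now gives

$$
\mathbb E_{\sigma,\sigma'}Z_A^2\le z^{-4d}\int|G_A|^2, \tag{8}
$$

where each cell variable is $ze^{i\theta}$ with its own angle. All angular integrals use the measure $d\theta/2\pi$.

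Set $\alpha=(1+z^2)^2$ and $\beta=4z(1-z^2)$. A position outside $A$ contributes to $|G_A|^2$ the nonnegative factor

$$
w(\theta,\theta')=\alpha+\tfrac\beta2(\cos\theta+\cos\theta')+4z^2\sin\theta\sin\theta' .
$$

If both bonds of a position are cut, its angle occurs in this factor only. Integrating it out replaces the angle by a symbol $*$, with $\cos *=\sin *=0$.

Every remaining angle belongs to a maximal run of open bonds. A run with cuts on both sides receives from its two endpoints in $A$ the factor

$$
|1-ze^{i\theta}|^2\,|1+ze^{i\theta}|^2=\psi(\theta)^2,\qquad \psi(\theta)=|1-z^2e^{2i\theta}| .
$$

We may therefore give each endpoint the weight $\psi(\theta)$. At most four runs, at the ends of the chains, have only one endpoint in $A$. For each of them this replacement costs a factor of at most $(1+z)/(1-z)\le3$.

### 3.4 Average over the permutation

Divide the circle into $K=\lceil p^{1/4}\rceil$ equal arcs. Give each cut bond the state $*$, and each open bond the arc containing its angle. A chain then becomes a path $\xi_0,\dots,\xi_p$ on $K+1$ states. Each step either *stays* in a state or *toggles* between $*$ and an arc. The toggles of the first path determine $A$.

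For a pair of steps, one from each chain, define a weight $U$ as follows, with suprema taken over the arcs involved:

- $U=\sup w$ if both steps stay;
- $U=K^{-1}\sup\psi(\theta)\psi(\theta')$ if both steps toggle;
- $U=0$ for every other pair of steps.

Each run has at most two toggles, so the factors $K^{-1/2}$ per toggle cover the measure $1/K$ of its arc.

Let $q(A,\pi)$ be the fraction of open bonds among the $2(p+1)$ bonds of both chains. By (8),

$$
\sum_{A:\,q(A,\pi)=q}\mathbb E_{\sigma,\sigma'}Z_A^2\le 81\,z^{-4d}\sum_{\xi,\xi'}\prod_{r=1}^pU(\xi_{r-1},\xi_r;\xi'_{\pi r-1},\xi'_{\pi r}), \tag{9}
$$

where the sum runs over pairs of paths with open fraction $q$. We are free to choose $z$ as a function of $q$.

Classify paths by their initial state and their numbers $N_{\xi\eta}$ of steps from $\xi$ to $\eta$. There are $e^{o(p)}$ classes. A class determines the fraction $\mu_\xi$ of the $p+1$ bonds in state $\xi$. Put $N_\xi=\sum_\eta N_{\xi\eta}\le(p+1)\mu_\xi$.

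A path is determined by its initial state and the order of its departures from each state. A class therefore contains at most $\prod N_\xi!/\prod N_{\xi\eta}!$ paths. The number of arbitrary sequences of $p$ steps with the same counts, not required to join up, is $p!/\prod N_{\xi\eta}!$. The ratio is at most

$$
\frac{\prod_\xi N_\xi!}{p!}\le(p+1)^{K+1}\prod_\xi\Big(\frac{N_\xi}p\Big)^{N_\xi}\le e\,(p+1)^{K+2}\prod_{\xi,\eta}(\mu_\xi\mu_\eta)^{N_{\xi\eta}/2}.
$$

The last step uses $\prod_r\mu_{\xi_{r-1}}=(\mu_{\xi_0}/\mu_{\xi_p})^{1/2}\prod_r(\mu_{\xi_{r-1}}\mu_{\xi_r})^{1/2}$.

The average over $\pi$ of the product in (9) depends only on the counts. We can thus replace paths by arbitrary sequences, weighted by this ratio. Because $U\ge0$, we can then drop the restriction on the counts, and the sum factorizes. A pair of classes contributes to the averaged sum at most

$$
e^{o(p)}\Big(\sum U(\xi,\eta;\xi',\eta')\sqrt{\mu_\xi\mu_\eta\mu'_{\xi'}\mu'_{\eta'}}\Big)^p. \tag{10}
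$$

Spread the mass of each arc uniformly, obtaining a density $g$ with $\int g=1-\mu_*$, and likewise $g'$. Since $w$ and $\psi$ are Lipschitz, the bracket in (10) equals, up to $O(1/K)$,

$$
\alpha+\tfrac\beta2\int(g+g')\cos\theta+4z^2\int g\sin\theta\int g'\sin\theta+T(g)T(g'),
$$

where $T(g)=2\sqrt{1-\int g}\,\int\psi\sqrt g$.

The functional $T$ is nonnegative and concave, being an integral of geometric means of affine functions of $g$. Replacing both $g$ and $g'$ by their mean therefore cannot decrease the expression. Write this mean as $q\varphi^2$, with $\varphi\ge0$ and $\int\varphi^2=1$. The expression becomes

$$
\Phi_z(q,\varphi)=\alpha+\beta q\int\varphi^2\cos\theta+4z^2q^2\Big(\int\varphi^2\sin\theta\Big)^2+4q(1-q)\Big(\int\psi\varphi\Big)^2. \tag{11}
$$

### 3.5 Pattern load

It remains to compare (11) with the first moment. The following inequality is proved in the Appendix.

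**Lemma 2.** *For every $q\in[0,1]$ there is $z\in\{\frac3{14},\frac13,\sqrt2-1\}$ such that $\Phi_z(q,\varphi)\le\Lambda^2z^{4\rho}$ for all $\varphi\ge0$ with $\int\varphi^2=1$.*

Use this $z$ in (9), and sum over the $O(p)$ values of $q$. We obtain

$$
\mathbb E\sum_AZ_A^2\le e^{o(p)}\Lambda^{2p}.
$$

Some choice of $\sigma,\sigma',\pi$ satisfies the same bound. Together with (4) and (6), this proves the main estimate.

**Proposition 1.** *As $p\to\infty$ with $d=33p/271$ an integer, there are $p$ bilinear forms on $\mathbb R^{d+1}\times\mathbb R^{d+1}$ that realize $2^{p-o(p)}$ sign vectors.*

## 4. Results

### A small fraction of extra weights suffices to realize every labelling.

**Proposition 2.** *For every $\lambda<271/33$ there are an integer $D$ and $p_1\ge\lambda D$ bilinear forms on $\mathbb R^D\times\mathbb R^D$ that realize all $2^{p_1}$ sign vectors.*

*Proof.* We use McDiarmid's inequality [13]. If a function of $N$ independent signs changes by at most 1 when one sign is flipped, each of its two tails at distance $x$ from the mean has probability at most $e^{-2x^2/N}$.

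Let $\mathcal T$ be the set realized in Proposition 1, and let $\Delta$ be the Hamming distance from a uniform sign vector to $\mathcal T$. Then $2^{-o(p)}\le\Pr(\Delta=0)\le e^{-2(\mathbb E\Delta)^2/p}$, so $\mathbb E\Delta=o(p)$. Fix a large integer $\nu$, set $\delta=\nu^{-2}$, and fix $p\ge\nu$ with $\mathbb E\Delta\le\delta p$.

*Masks.* A uniform vector of length $Lp$ lies farther than $2\delta Lp$ from $\mathcal T^L$ with probability at most $e^{-2\delta^2Lp}$. Draw $J=\delta^{-2}$ independent uniform masks $\tau^1,\dots,\tau^J\in\{\pm1\}^{Lp}$. Since $2^{Lp}e^{-2Lp}<1$, there is a choice of masks such that every sign vector is within distance $2\delta Lp$ of one of the sets $\tau^j\mathcal T^L$, where multiplication is coordinatewise.

*Selecting a mask.* Use $L+J$ blocks of weights $(u_b,v_b)$ and the forms

$$
\tilde B_{lr}=\sum_{j=1}^Jt^{-j^2}\tau^j_{lr}\,B_r(u_{l+j},v_{l+j}),\qquad l\le L,\ r\le p .
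$$

Fix one witness for each element of $\mathcal T$. To realize an element of $\tau^{j_0}\mathcal T^L$, place the required witnesses in the blocks $l+j_0$ and zeros elsewhere. Then multiply each $u_b$ by $t^{2j_0b}$. Term $j$ now carries the power $t^{2j_0l+j_0^2-(j-j_0)^2}$. There are finitely many witnesses, so a single large $t$ makes term $j_0$ determine the sign in all cases.

*Correcting the errors.* Number the forms by $i=1,\dots,Lp$ and divide them into consecutive groups of at most $\nu$. To form $i$ add the bilinear term

$$
\hat u_{\lceil i/\nu\rceil}\sum_{0\le k<E}\hat v_k\,i^k,\qquad E=\lceil2Lp/\nu\rceil,
$$

in new weights $\hat u,\hat v$. Set $\hat u=1$ on the groups that contain an error and $\hat u=0$ on the others. The former groups contain at most $2\delta Lp\,\nu\le E$ forms. Polynomial interpolation gives these forms any values we like, and the other forms are unchanged.

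All sign vectors of length $Lp$ are now realized with $D\le(L+J)(d+1)+E$ weights on each side. For large $L$ we have $D/(Lp)\le\rho+4/\nu$. ∎

### Designed covariances store more than four labels per synapse.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $m\ge Cn$, some set of at least $8.2\,m/(n-1)$ patterns makes every labelling storable.*

*Proof.* Take the forms $u^{\mathrm T}M^rv$, $r\le p_1$, from Proposition 2 with $\lambda=8.21$, and fix a witness for each sign vector. We must make the matrices symmetric and give each pair of outputs its own copy of the problem.

Divide the inputs into $L(n-1)+2n$ blocks of size $D$. For $0\le l<L$ and $1\le i<j\le n$, define

$$
b_{lij}=l(n-1)+2i+j-1,\qquad b'_{lij}=l(n-1)+2j+i .
$$

Then $b_{lij}<b'_{lij}$. Put $e(i,j)=i^2+ij+j^2$. Let $\chi^{lr}$ be the symmetric matrix whose block $(b_{lij},b'_{lij})$ equals $t^{-e(i,j)}M^r$ for each $i<j$. Apart from these blocks and their transposes, it vanishes.

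Given the labels, take for each $l$ and $i<j$ the witness $(u,v)$ of $(\zeta^{lr}_{ij})_{r\le p_1}$. Put $u$ in block $b_{lij}$ of $w_i$, and $v$ in block $b'_{lij}$ of $w_j$. No conflict occurs, because row $i$ uses each of the blocks $l(n-1)+2i+\{1,\dots,n-1\}$ exactly once. Set the unused blocks to zero, and multiply block $b$ of $w_i$ by $t^{ib}$.

Consider $w_i^{\mathrm T}\chi^{lr}w_j$ for $i<j$. The block of $\chi^{lr}$ belonging to $(i',j')$ enters with the following power of $t$:

$$
ib_{li'j'}+jb'_{li'j'}-e(i',j')=\text{const}-e(i-i',j-j'),
$$

where the constant does not depend on $(i',j')$. The transposed block enters with a power smaller by $(j-i)(b'_{li'j'}-b_{li'j'})>0$. Since $e$ is positive definite, the unique leading term is the intended $u^{\mathrm T}M^rv$. One large $t$ therefore gives the correct signs for all labellings.

Next, append $n$ inputs on which all $\chi^{lr}$ vanish. Fill the new columns of $W$ with $(\gamma I-WW^{\mathrm T})^{1/2}$ for a large $\gamma$, and divide $W$ by $\sqrt\gamma$. Its rows are now orthonormal. For small $\epsilon>0$, the matrices $P^{lr}=I+\epsilon\chi^{lr}$ are patterns, and the identity contributes nothing to the readouts.

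We have used at most $(L+6)(n-1)D$ inputs. Given $m$, take $L=\lfloor m/((n-1)D)\rfloor-6$, and pad the patterns with an identity block. The number of patterns is

$$
Lp_1\ge8.21\Big(\frac m{n-1}-7D\Big)\ge8.205\,\frac m{n-1} \tag{12}
$$

once $m\ge Cn$. ∎

### The load is compatible with a constant margin and fast training.

**Theorem 2.** *Fix $n\ge2$. There is $\kappa_n>0$ such that, for all large $m$, some set of at least $8.2\,m/(n-1)$ patterns makes every labelling storable with margin $\kappa_n$. The weights can be computed from the labels in $O_n(m^2)$ arithmetic operations.*

*Proof.* Fix one set of patterns $P^r$ with $m_0$ inputs that satisfies (12). Tabulate a weight matrix with orthonormal rows for each of its finitely many labellings. These matrices have a common margin $\kappa_n>0$.

Let $h_1,\dots,h_H\in\{\pm1\}^H$ be orthogonal, and use the patterns $P^r\otimes h_bh_b^{\mathrm T}$. They are positive semidefinite with unit diagonal. For each $b$, look up the matrix $W_b$ for the corresponding labels, and set

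$$
W=\frac1H\sum_{b=1}^HW_b\otimes h_b^{\mathrm T}.
$$

This takes $O_n(H^2)$ operations. Orthogonality gives

$$
WW^{\mathrm T}=I,\qquad W(P^r\otimes h_bh_b^{\mathrm T})W^{\mathrm T}=W_bP^rW_b^{\mathrm T}.
$$

Such vectors $h_b$ exist whenever $H-1$ is a prime congruent to 3 modulo 4 [14]. By the prime number theorem for progressions, we can choose $H$ with $(1-o(1))m\le Hm_0\le m$. Padding and the slack in (12) complete the proof. ∎

At fixed margin the contrast with Scenario 1 is large. The prediction (1) is at most $4mfc^2/((n-1)\kappa^2)$. For fixed $f$, the semicircle law shows that those random matrices can be positive semidefinite with high probability only if $4mfc^2\le1+o(1)$. The predicted capacity at fixed $\kappa>0$ is then bounded as $m$ grows. For the designed patterns at margin $\kappa_n$, it grows linearly.

### No input code reaches 4.675 labels per synapse.

**Theorem 3.** *For any $m$, any $n\ge2$ and any $p$ patterns, the fraction of storable labellings is at most*

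$$
(19/2)^{mn}\,(21/34)^{pn(n-1)/2}.
$$

*If $p\ge9.35\,m/(n-1)$, this is less than $e^{-mn/1000}$.*

*Proof.* The readouts are $M=p\binom n2$ quadratic polynomials $Q_1,\dots,Q_M$ in the weights $x\in\mathbb R^N$, where $N=mn$. Fix a witness for each realized sign vector. For $J\subset\{1,\dots,M\}$, write $Q_J=(Q_r)_{r\in J}$ and define a map from $\mathbb R^N\times\mathbb R^J$ to itself by

$$
\Psi_J(x,\lambda)=\Big(x-\sum_{r\in J}\lambda_r\nabla Q_r(x),\ Q_J(x)\Big).
$$

By Sard's theorem, almost every $(a,c)\in\mathbb R^N\times\mathbb R^M$ has the following properties for all $J$:

- $c_J$ is a regular value of $Q_J$;
- $(a,c_J)$ is a regular value of $\Psi_J$;
- $(a,c_J)$ has no preimage with some $\lambda_r=0$.

Choose such a point, with $c$ so small that $Q-c$ and $Q$ have the same signs at all witnesses.

For a realized $\zeta$, let $x$ be a point nearest to $a$ in the nonempty closed set $\{\zeta_r(Q_r-c_r)\ge0\text{ for all }r\}$. Let $J$ be the set of constraints active at $x$. Their gradients are independent, so the Karush–Kuhn–Tucker conditions give $\Psi_J(x,\lambda)=(a,c_J)$ with $\zeta_r\lambda_r>0$ for $r\in J$. Thus $(J,x,\lambda)$ determines $\zeta$.

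For $|J|=j$, this system has $N$ equations of bidegree at most $(1,1)$ in $(x,\lambda)$, and $j$ equations of bidegree at most $(2,0)$. Its real solutions are nonsingular. The multihomogeneous Bézout theorem [15] bounds their number by the coefficient of $s^Nt^j$ in $(s+t)^N(2s)^j$. This coefficient is $2^j\binom Nj$, the count found in [11].

For $0<z<1$ we have $\binom Nj\le z^{j-N}(1-z)^{-j}$. The number of realized sign vectors is therefore at most

$$
\sum_j2^j\binom Mj\binom Nj\le z^{-N}\Big(\frac{1+z}{1-z}\Big)^M .
$$

Take $z=2/19$ and divide by $2^M$. The last claim follows from $4.675\ln(34/21)-\ln(19/2)>0.001$. ∎

In particular, if $n-1\ge9.35m$, even a single pattern with random labels is unlikely to be storable. The twofold advantage in information capacity derived in [2] for $n\gg m$ uses (1) at values below one pattern, and it is not attained in that regime.

## 5. Discussion

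For $m\ge Cn$, the largest number of patterns that a covariance perceptron can store with the best input code lies between $8.2m/(n-1)$ and $9.35m/(n-1)$. This holds whether one asks for typical labellings or for all of them. The advantage over the classical perceptron proposed in [2] is thus real for suitable inputs. Per synapse, it exceeds a factor of two for random labels and a factor of four for worst-case labels.

These results have limits. We have not determined the optimal constant. We also do not determine the capacity of the random ensemble of [2], to which only Theorem 3 applies. The constants $C$ and $\kappa_n$ and the lookup table in Theorem 2 come from an existence proof, and we make no claim that they are of practical size.

The construction of Section 3 uses only products of two linear forms. The signed count (3) is adapted to that choice, because its label-dependent part factorizes over the two chains. Forms of higher rank are natural candidates for narrowing the remaining gap. Another open problem is the optimal code for $n$ comparable to $m$, where Theorem 3 leaves room for only a bounded number of patterns.

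## 6. Appendix: proof of Lemma 2

### 6.1 Reduction to two variables

Write $\int\varphi^2e^{i\theta}=Re^{i\vartheta}$ with $0\le R<1$, and define $F\in[0,1)$ and $V$ by

$$
R=\frac{2F}{1+F^2},\qquad V=\frac{1-F^2}{1+F^2}=\sqrt{1-R^2}.
$$

We have $\psi^2=1+z^4-2z^2\cos2\theta$. The Cauchy–Schwarz inequality and the Poisson integral give

$$
\Big(\int\psi\varphi\Big)^2\le\int|1-Fe^{i(\theta-\vartheta)}|^2\varphi^2\int\frac{\psi^2}{|1-Fe^{i(\theta-\vartheta)}|^2}=V(1+z^4-2z^2F^2\cos2\vartheta).
$$

Insert this into (11). The resulting bound, minus its value at $\vartheta=0$, is

$$
-\beta qR(1-\cos\vartheta)+4z^2qR\,\big[qR+2(1-q)F(1-F^2)\big]\sin^2\vartheta .
$$

The square bracket is at most 1, and $1-\cos\vartheta\ge\frac12\sin^2\vartheta$. For $z\le\sqrt2-1$ we have $\beta\ge8z^2$, so the difference is nonpositive. Hence

$$
\Phi_z\le\alpha+\beta qR+4q(1-q)V(1+z^4-2z^2F^2). \tag{13}
$$

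Dropping the term $-2z^2F^2$ and using $R^2+V^2=1$, we also get

$$
\Phi_z\le\alpha+\sqrt{\beta^2q^2+16(1+z^4)^2q^2(1-q)^2}. \tag{14}
$$

### 6.2 The three ranges of $q$

**Range $q\ge0.91$.** Take $z=3/14$. Then $\Lambda^2z^{4\rho}=(1+2z-z^2)^2=\alpha+\beta$. By (14), it suffices that

$$
16(1+z^4)^2q^2(1-q)\le\beta^2(1+q).
$$

On this range the left side decreases and the right side increases. At $q=0.91$, the left side is below 1.20 and the right side is above 1.27.

**Range $0.85\le q\le0.91$.** Take $z=1/3$. The radicand in (14) is convex on this interval and is below 1.282 at both endpoints. Thus

$$
\Phi_z<\frac{100}{81}+\sqrt{1.282}<2.367,\qquad\text{while}\qquad\Lambda^2z^{4\rho}=2.3707\ldots
$$

**Range $q\le0.85$.** Take $z=\sqrt2-1$, for which $\alpha=\beta=8z^2$ and $1+z^4=6z^2$. With $Y=V(3-F^2)$, inequality (13) reads

$$
\Phi_z\le8z^2\,[\,1+qR+q(1-q)Y\,].
$$

Since $8z^2\cdot1.92=2.63535\ldots$ and $\Lambda^2z^{4\rho}=2.63539\ldots$, it suffices to show

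$$
qR+q(1-q)Y\le0.92. \tag{15}
$$

Suppose first that $F\ge0.6$. Then $Y\le2.64V$, $V\le8/17$ and $R\ge15/17$, so $R\ge0.7Y$. The left side of (15) is therefore increasing in $q$ up to 0.85. It is at most

$$
0.85R+0.3366V\le\sqrt{0.85^2+0.3366^2}<0.915 .
$$

Suppose now that $F\le0.6$. Maximizing over all real $q$ bounds the left side of (15) by $(R+Y)^2/(4Y)$. Direct expansion gives the exact identity

$$
\begin{aligned}
&(1+F^2)^2\big[3.68\,Y-(R+Y)^2\big]\\
&\quad=2.04-12F+16.32F^2+16F^3-33.04F^4-4F^5+11.68F^6-F^8\\
&\quad=(F-0.37)^2\,(14.8-7.8F-31.3F^2+4.3F^3+11.3F^4)\\
&\qquad+(0.01388-0.10497F^4)+F^6(0.38-F^2)\\
&\qquad+0.01982F+0.03297F^2+0.04933F^3+0.062F^5 .
\end{aligned}
$$

The quartic multiplying $(F-0.37)^2$ decreases on $[0,0.6]$ and exceeds 1.2 at $F=0.6$. All the other summands are nonnegative on this interval. This proves (15), and with it Lemma 2. ∎
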